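\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,booktabs}
\usepackage[square,sort,comma,numbers]{natbib}

\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\K{\mathcal{K}}
\def\D{\mathcal{D}}
\def\W{\mathcal{W}}
\def\eps{\varepsilon}
\def\ones{\mathbf{1}\mathbf{1}^\top}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:\ }}{\hfill$\Box$\par\medskip}

\title{Output Kernel Learning Is Either Explicit or Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output kernel learning infers the relations between $T$ tasks in the form of a positive semidefinite matrix. Jawanpuria, Lapin, Hein and Schiele regularize this matrix by its entrywise $p$-norm. They found that for $p=2,\frac43,\frac65,\dots$ the semidefinite constraint can be dropped, so that the kernel is an explicit function of the dual variables. We show that for every other $p\in(1,2)$ the model is universal. After a linear recoding of the data into polynomially many tasks, it reproduces learning with any regularizer that has a bounded, well-conditioned semidefinite description. The same exponents separate easy from hard in optimization and in statistics. At $p=2,\frac43,\frac65,\dots$ the kernel update is a small second-order cone program, and the worst-case sample complexity for norm-bounded multi-task examples does not depend on $T$. At every other $p$, each formulation of subexponential size with small semidefinite blocks loses a power of $T$, and the sample complexity is at least a power of $T$. Finally, we classify all finite superlinear entrywise convex penalties minimized at zero: either the constraint can be dropped, or every exact conic formulation needs a cone of dimension proportional to $T$.
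\end{abstract}

\section{Introduction}

Multi-task learning gains from sharing information between related tasks, and which tasks are related usually has to be learned too. Convex approaches describe the relations by a positive semidefinite (p.s.d.) output kernel $\Theta$ and differ in how they regularize it. Common choices are a trace constraint \citep{AEP,ZY}, spectral constraints that favour clusters \citep{JBV}, the Frobenius norm \citep{DOGP}, and a bound on the diagonal, which gives the max norm \citep{SRJ}. General convex regularizers are treated in \citep{CMPR,JFX}. With many tasks, the constraint $\Theta\succeq0$ is the expensive part of these methods.

Jawanpuria et al.\ \citep{JLHS} proposed the entrywise norm $\norm{\Theta}_p$, $1<p\le2$, in order to suppress spurious relations. Let $q=p/(p-1)$. They showed that the p.s.d.\ constraint holds automatically if $q$ is an even integer, and they extended this to entrywise regularizers whose conjugate has nonnegative Taylor coefficients. For other $q$ their formula fails, because the relevant entrywise power does not preserve positivity \citep{Hiai,GKR}. This leaves open whether the other regularizers are really harder. One would expect $p=\frac32$ to behave much like its neighbours $\frac43$ and $2$, and to admit some other cheap formulation. We are not aware of an earlier result that excludes this.

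In this paper we show that the opposite is true. For $p=\frac32$, and for every $p\in(1,2)$ with $q$ not even, the $p$-norm model contains all the models above, to any accuracy and at polynomial size. The reason is that such a norm can hide the key of a one-time pad.

Our contributions are the following. (a) If $q$ is not even, $p$-norm output kernel learning simulates every regularizer with a bounded, strictly feasible semidefinite description, for arbitrary input kernels and nonnegative convex losses (Theorem~\ref{th:universal}). If $q$ is even, no such simulation exists even for the trace constraint on two tasks (Lemma~\ref{le:even}). (b) If $q$ is not even, no linear, second-order cone or small-block semidefinite formulation of subexponential size approximates the kernel update within a small power of $T$ (Theorem~\ref{th:conic}). (c) Among finite superlinear entrywise penalties minimized at zero, the class of \citep{JLHS} is exactly the class with an exact formulation by small cones (Theorem~\ref{th:separable}). (d) In the matrix model of \citep{KST}, the sample complexity is independent of $T$ if and only if $q$ is even (Theorem~\ref{th:sample}).

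Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:universal} proves universality. Sections~\ref{sec:opt} and~\ref{sec:stat} treat optimization and sample complexity.

\section{The Learning Problem and Its Dual}\label{sec:setting}

We write $S^T$ for the symmetric $T\times T$ matrices and $S^T_+$ for the p.s.d.\ ones. The norms $\norm{\cdot}_p$ and $\norm{\cdot}_q$ are entrywise, $\norm{\cdot}_F$ is the Frobenius norm and $\norm{\cdot}_*$ is the trace norm. Throughout, $1<p\le2$ is fixed, and $c$ denotes positive constants that depend only on $p$.

A data set consists of examples $i=1,\dots,n$, each with a task $t_i$, a feature vector $\psi_i$ in a Hilbert space, and a convex loss $L_i:\R\to\R$. Put $k_{ij}=\inner{\psi_i,\psi_j}$. For a fixed output kernel, the optimal value of the learning problem is
\begin{equation}\label{eq:J}
J(\Theta)=\min_Z\ \sum_{i}L_i\big(\langle Z\Theta^{1/2}e_{t_i},\psi_i\rangle\big)+\tfrac12\norm{Z}_F^2
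=\max_{\alpha\in\R^n}\ -\sum_iL_i^*(-\alpha_i)-\inner{\rho(\alpha),\Theta},
\end{equation}
where $\rho(\alpha)=\frac12\sum_{i,j}\alpha_i\alpha_jk_{ij}\,e_{t_i}e_{t_j}^\top\succeq0$. The columns of $Z\Theta^{1/2}$ are the task weight vectors. Any coefficient vector $\alpha$ defines a predictor with predictions $\sum_j\alpha_jk_{ij}\Theta_{t_it_j}$ and penalty $\frac12\norm Z_F^2=\inner{\rho(\alpha),\Theta}$. This predictor is optimal when $\alpha$ is. These facts are Fenchel duality, see \citep[Lemma 3]{JLHS}.

Output kernel learning minimizes $J(\Theta)+V(\Theta)$ over $\Theta\succeq0$. The regularizer enters the dual only through the \emph{kernel update}
\[
g_V(\rho)=\max_{\Theta\succeq0}\ \inner{\rho,\Theta}-V(\Theta),\qquad\rho\succeq0 .
\]
For $V=\frac1p\norm{\cdot}_p^p$ we have $g_V=\frac1qh_p^q$, where
\[
h_p(\rho)=\max_{\Theta\in\K_p}\inner{\rho,\Theta},\qquad \K_p=\{\Theta\succeq0:\norm{\Theta}_p\le1\}.
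\]
Padding $\rho$ with zero rows and columns does not change $h_p(\rho)$. By \citep[Theorem 4]{JLHS},
\begin{equation}\label{eq:explicit}
h_p(\rho)=\norm{\rho}_q\quad\text{for all }\rho\succeq0,\text{ if $q$ is even.}
\end{equation}

We compare models by recoding their data. A \emph{recoding} from $d$ to $T$ tasks is a completely positive map $\Phi(M)=\sum_lK_lMK_l^\top$ with $K_l\in\R^{T\times d}$. Both $\Phi$ and its adjoint $\Phi^*$ preserve positive semidefiniteness. The vectors $u_{r,t}=((K_l)_{tr})_l$ satisfy $\inner{u_{r,t},u_{s,t'}}=\Phi(e_re_s^\top)_{tt'}$. The recoded data set has one example for each pair $(i,t)$. It belongs to task $t$, has feature $T\,\psi_i\otimes u_{t_i,t}$ and has loss $L_i/T$. We denote its value \eqref{eq:J} by $J_\Phi$.

\begin{lemma}\label{le:recode}
For all $\Theta'\in S^T_+$ we have $J_\Phi(\Theta')\ge J(\Phi^*\Theta')$. If $\Theta\in S^d_+$ satisfies
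\begin{equation}\label{eq:rows}
\sum_{t'}\Phi(M)_{tt'}\Theta'_{tt'}=\frac1T\inner{M,\Theta}\quad\text{for all $M\in\R^{d\times d}$ and all $t$,}
\end{equation}
then $\Phi^*\Theta'=\Theta$ and $J_\Phi(\Theta')=J(\Theta)$.
\end{lemma}
\begin{proof}
Give example $(i,t)$ the coefficient $\alpha_i/T$. The sum of the conjugate losses in \eqref{eq:J} is unchanged and $\rho(\alpha)$ becomes $\Phi(\rho(\alpha))$. This proves the inequality. Summing \eqref{eq:rows} over $t$ gives $\Phi^*\Theta'=\Theta$. Now let $\alpha$ be optimal for $J(\Theta)$. The prediction on example $(i,t)$ is
\[
\sum_{j,t'}\frac{\alpha_j}T\,T^2k_{ij}\,\Phi(e_{t_i}e_{t_j}^\top)_{tt'}\Theta'_{tt'}=\sum_j\alpha_jk_{ij}\Theta_{t_it_j},
\]
and the penalty is $\inner{\Phi(\rho(\alpha)),\Theta'}=\inner{\rho(\alpha),\Theta}$. Hence $J_\Phi(\Theta')\le J(\Theta)$.
\end{proof}

\section{Universality of the $p$-Norm Regularizer}\label{sec:universal}

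We first encode one bit, then a matrix, and finally an arbitrary semidefinite regularizer. A \emph{bit code} consists of matrices $A_0,A_1,H_0,H_1\in S^N$ such that
\[
A_0\pm A_1\succeq0,\quad H_0\pm H_1\succeq0,\quad\norm{A_0}_q\le1,\quad\norm{H_0}_p\le1,\quad (A_aH_b)_{tt}=\frac{\delta_{ab}}N\ \text{ for all }a,b,t.
\]
It is \emph{hiding} if $\norm{H_1}_p<1$, and \emph{exposing} if $\norm{A_1}_q<1$ and $\norm{H_1}_p\le2$.

The next lemma is the only step of the construction that uses the parity of $q$. It rests on two classical ideas from Fourier analysis. These are the failure of the Hardy--Littlewood majorant property at non-even exponents \citep{Boas}, and the duality between upper and lower majorants \citep{Bachelis}.

\begin{lemma}\label{le:bit}
If $q>2$ is not an even integer, there exist a hiding and an exposing bit code.
\end{lemma}
\begin{proof}
Let $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The matrix $U=2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)\otimes X$ is symmetric and orthogonal, with zero diagonal. Take $(A_0,A_1)=4^{-1/q}(I,U)$ and $(H_0,H_1)=4^{-1/p}(I,U)$. Then $\norm{A_1}_q=2^{1/q-1/2}<1$ and $\norm{H_1}_p=2^{1/p-1/2}$, so this code is exposing.

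For the hiding code let $\beta=q-1$ and $f(x)=\sign(x)|x|^\beta$. For odd $j$ put
\[
c_j=\int_0^{2\pi}f(\cos t)\cos(jt)\,dt=4\int_0^{\pi/2}\cos^\beta t\,\cos(jt)\,dt .
\]
Integrating the derivative of $\cos^{\beta+1}t\,\sin((j+1)t)$ over $[0,\pi/2]$ gives $(j+\beta+2)c_{j+2}=(\beta-j)c_j$. Since $c_1>0$ and $\beta$ is not an odd integer, some $c_j$ is negative. Fix this $j$ and an $N$ for which $\sum_{r=1}^Nf(\cos\frac{2\pi r}N)\cos\frac{2\pi jr}N<0$. The matrices $C_i=(\cos\frac{2\pi i(r-s)}N)_{r,s}$ are p.s.d., and $\norm{C_1+tC_j}_q^q$ has a negative derivative at $t=0$.

Let $\mathcal Z$ be the commutative algebra of symmetric circulant $N\times N$ matrices. The pair $C_1\preceq C_1+tC_j$ with small $t>0$ shows that
\[
\kappa=\max\{\norm A_q: A,B\in\mathcal Z,\ \pm A\preceq B,\ \norm B_q\le1\}>1 .
\]
Let $(A,B)$ attain the maximum, and let $H=\kappa^{-q}f[A]\in\mathcal Z$, with $f$ applied entrywise. Then $\norm H_p=1/\kappa$ and $\inner{A,H}=1$. Let $|H|,\sign(H)\in\mathcal Z$ be defined spectrally. For p.s.d.\ $B'\in\mathcal Z$ we have $\pm\sign(H)B'\preceq B'$, and therefore
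\[
\inner{|H|,B'}=\inner{H,\sign(H)B'}\le\norm H_p\,\kappa\norm{B'}_q=\norm{B'}_q .
\]
By the minimax theorem, with $\Theta$ and $B'$ ranging in $\mathcal Z$,
\[
\max_{\norm\Theta_p\le1}\ \min_{B'\succeq0,\ \tr B'=1}\inner{\Theta-|H|,B'}=\min_{B'\succeq0,\ \tr B'=1}\big(\norm{B'}_q-\inner{|H|,B'}\big)\ge0 .
\]
So some $\Theta\in\mathcal Z$ has $\norm\Theta_p\le1$ and $\Theta\succeq|H|\succeq\pm H$. From $\inner{B+A,\Theta-H}+\inner{B-A,\Theta+H}\ge0$ we get $\inner{B,\Theta}\ge\inner{A,H}=1$, and H\"older's inequality gives equality. Thus $B\Theta$ and $AH$ are circulant with trace one, and their diagonal entries equal $1/N$. Put
\[
(A_0,A_1)=2^{-1/q}(B\otimes I_2,\,A\otimes X),\qquad(H_0,H_1)=2^{-1/p}(\Theta\otimes I_2,\,H\otimes X).
\]
The factor $X$ makes the diagonals of $A_0H_1$ and $A_1H_0$ vanish. This is a bit code of size $2N$ with $\norm{H_1}_p=1/\kappa<1$.
\end{proof}

Tensor products amplify failures of the majorant property \citep{Bachelis,GR,MS}. We index the tensor factors by an error-correcting code, which hides logarithmically many bits at polynomial size. These bits then serve as the key of the quantum one-time pad \citep{AMTW}.

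Split $D=\ell m$ coordinates into $\ell$ blocks of size $m$, with coordinate projections $E_1,\dots,E_\ell$, and let
\[
\D_{\ell,m}=\{\Sigma\in S^D_+:\inner{E_j,\Sigma}=1\text{ for all }j\}.
\]

\begin{theorem}\label{th:code}
Suppose that $q$ is not even. Let $\ell,m$ be powers of two and $0<\eta\le1$. There are $T\le(2D/\eta)^c$ and recodings $\Phi,\Psi$ from $D$ to $T$ tasks such that
\begin{itemize}
\item[(a)] $\sum_{t'}\Phi(M)_{tt'}\Psi(M')_{tt'}=\inner{M,M'}/T$ for all $M,M'\in\R^{D\times D}$ and all $t$;
\item[(b)] $\Psi(\D_{\ell,m})\subseteq\K_p$;
\item[(c)] $\norm{\Phi(E_j)}_q\le1+\eta$ for all $j$.
\end{itemize}
\end{theorem}
\begin{proof}
Index the coordinates by $\F_2^r=\F_2^{r_1}\times\F_2^{r_2}$, where the first factor labels the block. For $\gamma=(a,b)\in\Gamma=\F_2^r\times\F_2^r$ define the signed permutation matrix $P_\gamma e_x=(-1)^{b\cdot x}e_{x+a}$. These $D^2$ matrices are pairwise orthogonal, so
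\[
M=\sum_\gamma\widehat M(\gamma)P_\gamma,\qquad\widehat M(\gamma)=\inner{M,P_\gamma}/D .
\]
Moreover $P_{\gamma'}P_\gamma P_{\gamma'}^\top=(-1)^{[\gamma,\gamma']}P_\gamma$ for the nondegenerate form $[\gamma,\gamma']=a\cdot b'+a'\cdot b$. Let $\Gamma_0$ be the subgroup of all $(0,b)$ with $b\in\F_2^{r_1}\times\{0\}$. Then $E_j=\frac1\ell\sum_{\gamma\in\Gamma_0}\pm P_\gamma$. For $\gamma\in\Gamma_0\setminus\{0\}$ we have $P_\gamma=\sum_j\pm E_j$ with equally many signs of each kind.

\emph{The code.} By Hoeffding's inequality, a uniformly random linear map into $\F_2^L$ sends a given nonzero vector to a word of weight below $L/4$ with probability at most $e^{-L/8}$. Apply this to $\Gamma$ and to $\Gamma/\Gamma_0$, with a union bound. For any $L_1,L_2>16\log D$ we obtain linear maps $w_i:\Gamma\to\F_2^{L_i}$ with these properties: $w_1(\gamma)$ has weight at least $L_1/4$ for $\gamma\ne0$; $w_2$ vanishes on $\Gamma_0$; and $w_2(\gamma)$ has weight at least $L_2/4$ for $\gamma\notin\Gamma_0$.

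Put $w=(w_1,w_2)$. Using the exposing code in the first $L_1$ positions and the hiding code in the last $L_2$, define
\[
A(\gamma)=\bigotimes_iA_{w(\gamma)_i},\qquad H(\gamma)=\bigotimes_iH_{w(\gamma)_i}.
\]
Let $\mu<1$ bound both $\norm{A_1}_q$ for the exposing code and $\norm{H_1}_p$ for the hiding code. Entrywise norms are multiplicative, so $\norm{A(0)}_q\le1$, $\norm{H(0)}_p\le1$, and
\[
\norm{A(\gamma)}_q\le\mu^{L_1/4}\quad(\gamma\in\Gamma_0\setminus\{0\}),\qquad
\norm{H(\gamma)}_p\le2^{L_1}\mu^{L_2/4}\quad(\gamma\notin\Gamma_0).
\]
Choose first $L_1$ and then $L_2$, both $O(\log(2D/\eta))$, so that these two bounds are at most $\eta/(3D^2)$. The size $N$ of $A(\gamma)$ and $H(\gamma)$ is polynomial in $2D/\eta$. Let $T=DN$ and
\[
\Phi_0(M)=\sum_\gamma\widehat M(\gamma)\,P_\gamma\otimes A(\gamma),\qquad
\Psi_0(M)=\sum_\gamma\widehat M(\gamma)\,P_\gamma\otimes H(\gamma).
\]

\emph{Complete positivity.} For $z\in\F_2^{L_1+L_2}$ let $A^z=\bigotimes_i\frac12(A_0+(-1)^{z_i}A_1)\succeq0$. Then $A(\gamma)=\sum_z(-1)^{z\cdot w(\gamma)}A^z$. By nondegeneracy there is $\gamma_z$ with $z\cdot w(\gamma)=[\gamma,\gamma_z]$ for all $\gamma$. Hence
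\[
\Phi_0(M)=\sum_zP_{\gamma_z}MP_{\gamma_z}^\top\otimes A^z,
\]
which is completely positive. The same argument applies to $\Psi_0$.

\emph{Row sums.} As $w$ is injective, the diagonal of $A(\gamma)H(\gamma')$ is zero for $\gamma\ne\gamma'$ and constantly $1/N$ for $\gamma=\gamma'$. Since $P_\gamma P_\gamma^\top=I$, each diagonal entry of $\Phi_0(M)\Psi_0(M')^\top$ equals $\frac1N\sum_\gamma\widehat M(\gamma)\widehat{M'}(\gamma)=\inner{M,M'}/T$. This is (a) for $\Phi_0$ and $\Psi_0$.

\emph{Norms.} For $\Sigma\in\D_{\ell,m}$ we have $|\widehat\Sigma(\gamma)|\le\tr\Sigma/D=1/m$, and $\widehat\Sigma$ vanishes on $\Gamma_0\setminus\{0\}$. Therefore
\[
\norm{\Psi_0(\Sigma)}_p\le\omega:=\frac{D^{1/p}}m\Big(1+\frac\eta3\Big),\qquad
\norm{\Phi_0(E_j)}_q\le\frac{D^{1/q}}\ell\Big(1+\frac\eta3\Big).
\]
The product of the two bounds is $(1+\eta/3)^2\le1+\eta$. So $\Phi=\omega\Phi_0$ and $\Psi=\Psi_0/\omega$ satisfy (a)--(c).
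\end{proof}

By (a) and (b), $\Phi^*(\K_p)$ contains $\D_{\ell,m}$. By (c) and H\"older's inequality, every $\Sigma\in\Phi^*(\K_p)$ has $\inner{E_j,\Sigma}\le1+\eta$, so $\Sigma\preceq(1+\eta)\Sigma'$ for some $\Sigma'\in\D_{\ell,m}$. Hence for all $\rho\succeq0$,
\begin{equation}\label{eq:sandwich}
\max_{\Sigma\in\D_{\ell,m}}\inner{\rho,\Sigma}\ \le\ h_p(\Phi(\rho))\ \le\ (1+\eta)\max_{\Sigma\in\D_{\ell,m}}\inner{\rho,\Sigma}.
\end{equation}
For $\ell=1$ the maximum is $\lambda_{\max}(\rho)$, the kernel update of trace norm learning. For $m=1$ it is the maximum over correlation matrices, the kernel update of max norm learning.

\paragraph{Simulating an arbitrary regularizer}
Let $d\le m$, let $\mathcal L\subseteq S^m$ be a linear subspace, and let $0\preceq C\preceq I$. We consider regularizers on $d$ tasks of the form
\begin{equation}\label{eq:V}
V(\Theta)=\min\{\inner{C,\sigma}:\sigma\in\mathcal S,\ \sigma_{[d]}=\Theta\},\qquad
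\mathcal S=\{\sigma\in\mathcal L\cap S^m_+:\tr\sigma=1\}.
\end{equation}
Here $\sigma_{[d]}$ is the leading $d\times d$ block, and $\min\emptyset=\infty$. We assume that some $\sigma_0\in\mathcal S$ satisfies $\sigma_0\succeq\delta I$ with $\delta>0$.

Every regularizer given by a strictly feasible semidefinite program with bounded feasible set takes this form, up to scaling and an additive constant. One places $\Theta$, the auxiliary variables and a slack variable in a block diagonal matrix of constant trace, and writes constants as multiples of that trace. Examples are cluster constraints and a trace constraint combined with a weighted $1$-norm penalty.

Besides recoding the data, we add one \emph{anchor} example to each new task $t$. It has the linear loss $u\mapsto-u$ and a feature $z_t$ orthogonal to all recoded features. By \eqref{eq:J}, the anchors add $-\inner{\rho_0,\Theta'}$ to $J_\Phi(\Theta')$. Here $\rho_0=\frac12(\inner{z_t,z_{t'}})_{t,t'}$ can be any p.s.d.\ matrix.

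\begin{theorem}\label{th:universal}
Suppose that $q$ is not even. Let $V$ be as in \eqref{eq:V} and $0<\eps\le1$. There are $T\le(2m/(\delta\eps))^c$, a recoding $\Phi$ from $d$ to $T$ tasks, $\rho_0\in S^T_+$ and $a>0$, all independent of the data, with the following properties.
\begin{itemize}
\item[(i)] For all $0\preceq\rho\preceq I$,
\[
g_V(\rho)\le h_p(\rho_0+\Phi(\rho))-a\le g_V(\rho)+\eps .
\]
\item[(ii)] Take any data set on $d$ tasks with nonnegative losses, normalized so that $\sum_iL_i(0)\le1$. Let
\[
O(\Theta')=J_\Phi(\Theta')-\inner{\rho_0,\Theta'}+\frac ap\norm{\Theta'}_p^p
\]
be the $p$-norm objective of the recoded data with anchors. Then
\[
\min_{\Theta\succeq0}(J+V)-2\eps\ \le\ \min_{\Theta'\succeq0}O(\Theta')+\frac aq\ \le\ \min_{\Theta\succeq0}(J+V).
\]
An explicit map, also independent of the data, sends every minimizer of $O$ to a $2\eps$-minimizer of $J+V$.
\end{itemize}
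\end{theorem}
\begin{proof}
We realize $\mathcal S$ as a face of a set $\D_{\ell,m'}$ and use the anchors to select this face.

Choose powers of two $m'\in[m,2m)$ and $\ell\le2m^2$ with $\ell>\dim\mathcal L^\perp$. Let $U_1=0$, and let $U_2,\dots,U_\ell$ be an orthonormal basis of $\mathcal L^\perp\subseteq S^m$ followed by zeros. Put $Q_j=I+U_j/2\succ0$. Let $G\in\R^{\ell m'\times m}$ have as its $j$-th block the matrix $Q_j^{1/2}$ followed by $m'-m$ zero rows. Then
\begin{equation}\label{eq:G}
\langle E_j,G\sigma G^\top\rangle=\inner{Q_j,\sigma},\qquad(G\sigma G^\top)_{[m]}=\sigma .
\end{equation}
Let $P$ be the orthogonal projection onto the range of $G$. Set
\[
\kappa=\frac{34\ell}\delta,\qquad\Lambda=\frac{q\kappa^2}\eps,\qquad\eta=\frac{\eps}{2(\Lambda\ell+2)},\qquad a=\Lambda\ell+1 .
\]
Let $\Phi_1,\Psi_1$ be given by Theorem~\ref{th:code} for $\ell,m',\eta$. The number of tasks is as claimed. With $\oplus\,0$ denoting padding by zeros, define
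\[
\Phi(M)=\Phi_1(M\oplus0),\qquad\rho_0=\Phi_1\big(\Lambda P+(I-C)\oplus0\big).
\]

\emph{Encoding.} Let $V(\Theta)<\infty$, with minimizer $\sigma$ in \eqref{eq:V}. By \eqref{eq:G}, $G\sigma G^\top\in\D_{\ell,m'}$. By Theorem~\ref{th:code}, the matrix $\Theta'=\Psi_1(G\sigma G^\top)$ lies in $\K_p$ and satisfies \eqref{eq:rows}. Also
\begin{equation}\label{eq:enc}
a-\inner{\rho_0,\Theta'}=a-\Lambda\ell-\inner{I-C,\sigma}=V(\Theta).
\end{equation}

\emph{Decoding.} For each $\Theta'\in\K_p$ we construct $\theta\ge0$ and $\Theta$ with
\begin{equation}\label{eq:dec}
\Phi^*\Theta'\preceq(1+\theta)\Theta,\qquad V(\Theta)+\theta\le a-\inner{\rho_0,\Theta'}+\eps .
\end{equation}
Let $\Sigma=\Phi_1^*\Theta'\succeq0$, $\tilde\sigma=\Sigma_{[m]}$ and $b_j=\inner{E_j,\Sigma}\le1+\eta$. Put
\[
\tau=\ell(1+\eta)-\inner{P,\Sigma}=\sum_j(1+\eta-b_j)+\inner{I-P,\Sigma}\in[0,2\ell].
\]
All terms of the last sum are nonnegative. Writing $\Sigma-P\Sigma P=(I-P)\Sigma+P\Sigma(I-P)$, we get
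\[
\norm{\Sigma-P\Sigma P}_*\le2\|\Sigma^{1/2}\|_F\|\Sigma^{1/2}(I-P)\|_F\le\Delta:=2\sqrt{2\ell\tau}.
\]
We have $P\Sigma P=G\hat\sigma G^\top$ for some $\hat\sigma$. By \eqref{eq:G}, $\norm{\tilde\sigma-\hat\sigma}_*\le\Delta$ and $|\inner{Q_j,\hat\sigma}-b_j|\le\Delta$. Also $|b_j-b_1|\le\tau\le\Delta/2$. As $U_j=2(Q_j-Q_1)$, it follows that $|\inner{U_j,\hat\sigma}|\le5\Delta$ and $|\inner{U_j,\tilde\sigma}|\le6\Delta$. So the projection $Y$ of $\tilde\sigma$ onto $\mathcal L^\perp$ has $\norm Y_F\le y:=17\ell\sqrt\tau$.

The matrix $\tilde\sigma-Y+(y/\delta)\sigma_0$ lies in $\mathcal L$ and dominates $\tilde\sigma$. Since $\delta\le1/m$, its trace is at most $1+\eta+\sqrt m\,y+y/\delta\le1+\theta$, where $\theta=\eta+\kappa\sqrt\tau$. Add a nonnegative multiple of $\sigma_0$ to make the trace exactly $1+\theta$, and divide by $1+\theta$. This gives $\sigma\in\mathcal S$ with $\tilde\sigma\preceq(1+\theta)\sigma$. The matrix $\Theta=\sigma_{[d]}$ satisfies the first part of \eqref{eq:dec}. For the second part, $\inner{I-C,\tilde\sigma}\le1+\theta-V(\Theta)$ gives
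\[
a-\inner{\rho_0,\Theta'}-V(\Theta)-\theta\ \ge\ \Lambda\tau-\Lambda\ell\eta-2\theta
\ =\ \Lambda\tau-2\kappa\sqrt\tau-\frac\eps2\ \ge\ -\frac{\kappa^2}\Lambda-\frac\eps2\ \ge\ -\eps .
\]

\emph{Proof of (i).} The lower bound follows from \eqref{eq:enc}. The upper bound follows from \eqref{eq:dec}, because $\inner{\rho,\Theta}\le1$ and hence $\inner{\Phi(\rho),\Theta'}\le\inner{\rho,\Theta}+\theta$.

\emph{Proof of (ii).} The upper bound follows from \eqref{eq:enc} and Lemma~\ref{le:recode}. For the lower bound, note that $0\le J\le1$ and that $J$ is nonincreasing in the p.s.d.\ order. Rescaling $Z$ in \eqref{eq:J} gives $J(\Theta)\le rJ(r\Theta)$ for $r\ge1$. Hence $J(r\Theta)\ge J(\Theta)-(r-1)_+$ for all $r\ge0$.

Write an arbitrary p.s.d.\ matrix of $p$-norm $s$ as $s\Theta'$ with $\Theta'\in\K_p$, and decode $\Theta'$. By Lemma~\ref{le:recode} and \eqref{eq:dec},
\[
J_\Phi(s\Theta')\ge J(\Theta)-|s-1|-s\theta,\qquad-\inner{\rho_0,s\Theta'}\ge s\big(V(\Theta)+\theta-a-\eps\big).
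\]
Since $|V(\Theta)-\eps|\le1$,
\[
O(s\Theta')+\frac aq\ \ge\ J(\Theta)+V(\Theta)-\eps+\Big[a\Big(\frac{s^p}p-s+\frac1q\Big)-2|s-1|\Big].
\]
Let $x=\pm2/a$, with the sign of $s-1$. As $a\ge4q/\eps$, we have $|qx|\le1$ and $(1+x)^q\le1+qx+q^2x^2$. By Young's inequality the bracket equals
\[
a\Big(\frac{s^p}p-s(1+x)+\frac1q+x\Big)\ \ge\ a\Big(-\frac{(1+x)^q}q+\frac1q+x\Big)\ \ge\ -\frac{4q}a\ \ge\ -\eps .
\]
Thus $J(\Theta)+V(\Theta)\le O(s\Theta')+a/q+2\eps$, which proves the remaining claims.
\end{proof}

The assumption on $q$ cannot be removed, even if $T$ is unrestricted.

\begin{lemma}\label{le:even}
Let $q$ be even, let $V$ be the indicator function of $\{\Theta\in S^2_+:\tr\Theta=1\}$, and let $\eps<1/(4q)$. Then no choice of $T,\Phi,\rho_0$ and $a\in\R$ satisfies Theorem~\ref{th:universal}(i).
\end{lemma}
\begin{proof}
Let $f(x,y)=h_p(\rho_0+\Phi(\mathrm{diag}(x,y)))$ for $x,y\ge0$. By \eqref{eq:explicit} and the Schur product theorem, $f^q$ is a polynomial with nonnegative coefficients. Hence $f(1,0)^q+f(0,1)^q\le f(1,1)^q+f(0,0)^q$. Suppose that (i) holds, and put $b=a+1$. Since $g_V=\lambda_{\max}$, we get $f(1,0),f(0,1)\ge b$, $f(1,1)\le b+\eps$ and $0\le f(0,0)\le b-\frac12$. With $s=1/b\le2$ this gives the contradiction
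\[
2\le(1+\eps s)^q+(1-s/2)^q\le2+2q\eps s-s/2<2 .
\]
\end{proof}

\section{Optimization with Small Cones}\label{sec:opt}

Dropping the p.s.d.\ constraint is the cheapest way to avoid large eigendecompositions. One could also replace the constraint by many small ones, from inside or outside and with auxiliary variables. Accordingly, a \emph{formulation} with $N$ blocks of size $b$ is a function
\[
f(\rho)=\sup\{\inner{\rho,\pi(Y)}:Y\in\mathcal A\cap(S^{b_1}_+\times\dots\times S^{b_N}_+)\},\qquad b_j\le b,
\]
where $\mathcal A$ is an affine subspace and $\pi$ is a linear map into the symmetric matrices. Linear and second-order cone programs are the cases $b=1$ and $b=2$. The formulation approximates a function $h$ within the factor $K\ge1$ if $h\le f\le Kh$ on p.s.d.\ matrices.

\begin{theorem}\label{th:conic}
If $q$ is even, $h_p$ has an exact formulation with $O(T^2)$ blocks of size two. Otherwise, for all large $T$, every formulation with $N$ blocks of size $b$ that approximates $h_p$ within the factor $K$ satisfies $\max\{K,b,\log N\}\ge T^c$.
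\end{theorem}
\begin{proof}
The first claim follows from \eqref{eq:explicit} and the second-order cone description of $p$-norm balls for rational $p$ \citep{BTN}. For the second, take $\ell=\eta=1$ in Theorem~\ref{th:code}, and let $m$ be the largest power of two whose recoding needs at most $T$ tasks. Then $m$ is at least a fixed power of $T$. By \eqref{eq:sandwich}, $f\circ\Phi$ approximates $\lambda_{\max}$ on $S^m_+$ within the factor $2K$, with the same blocks. Lemma~\ref{le:lambda} below completes the proof.
\end{proof}

Lower bounds for small-block approximations of the p.s.d.\ cone are known \citep{Fawzi,SP}. They measure the error by dilation or Gaussian width. We need a version in which only p.s.d.\ objectives count. Its proof combines the factorization method \citep{GPT} with an inequality of Klartag and Regev \citep[Lemma 4.3 and Eq.~(3)]{KR}. Let $m$ be even, let $H\subset\R^m$ be a uniformly random subspace of dimension $m/2$, and let $v$ be a uniformly random unit vector in $H$. Then there are absolute constants $C_0,c_0>0$ such that
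\begin{equation}\label{eq:KR}
\E[\chi(v)\xi(H)]\ \ge\ 0.8\,\E\chi(v)\,\E\xi(H)-C_0e^{-c_0m^{1/3}}
\end{equation}
for all Borel indicator functions $\chi,\xi$. Integrating over level sets extends this to functions with values in $[0,1]$.

\begin{lemma}\label{le:lambda}
Let $m$ be a power of two. If a formulation $f$ with $N$ blocks of size $b$ approximates $\lambda_{\max}$ on $S^m_+$ within the factor $K$, then $Kb\log^2(2KNb)\ge c\,(m/K)^{1/3}$.
\end{lemma}
\begin{proof}
We may assume $m\ge16K$. Choose $r$ with $8K\le2^r<16K$ and put $k=m/2^r$. Let $H$ be a uniformly random $k$-dimensional subspace, with projection $P_H$. Write $\E_0$ when $v$ is an independent uniform unit vector, and $\E_1$ when $v$ is a uniform unit vector in $H$. Generate $H$ by $r$ successive halvings $\R^m=H_0\supset\dots\supset H_r=H$. Apply \eqref{eq:KR} inside $H_{r-1}$, then inside $H_{r-2}$ with $\xi$ replaced by $\E[\xi(H)\mid H_{r-1}]$, and so on. For $\chi,\xi$ with values in $[0,1]$ this yields
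\begin{equation}\label{eq:KR2}
\E_1[\chi\xi]\ge\frac1{16K}\E_0[\chi\xi]-\zeta,\qquad\zeta=5C_0e^{-c_0k^{1/3}}.
\end{equation}

\emph{A slack function.} For each unit vector $v$ there is a feasible $Y(v)$ with $\pi(Y(v))\succ vv^\top-I/(2m)$. Otherwise separation would give a nonzero $\rho\succeq0$ with $f(\rho)\le v^\top\rho v-\tr\rho/(2m)<\lambda_{\max}(\rho)$. The condition is open in $v$, so we may take $Y(v)$ Borel with finitely many values. Put
\[
S(H,v)=1-\inner{P_H,\pi(Y(v))}/K .
\]
Since $f(P_H)\le K$ and $f(I)\le K$,
\[
0\le S\le\tfrac32,\qquad \E_HS(H,v)\ge1-\tfrac1{8K}\ \text{ for each fixed $v$},\qquad S(H,v)\le1-\tfrac1{2K}\ \text{ if }v\in H .
\]
After passing to the smallest face of the product cone that contains the feasible set, the program is strictly feasible. Conic duality then gives $S(H,v)=\sum_{j=0}^N\inner{Z_j(H),Y_j(v)}$ with $Z_j(H)\succeq0$, where $Y_0=1$ and $Z_0(H)=1-f(P_H)/K$. The dual optimal sets form a semialgebraic family, so the $Z_j$ can be chosen Borel.

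\emph{Removing the blocks.} Restrict block $j$ to the range of $\E_vY_j(v)$, ignoring a null set of $v$, and change basis so that $\E_vY_j(v)=I$. Then $\sum_j\tr Z_j(H)=\E_vS(H,v)\le2$. Let $M=(N+1)b$. By Markov's inequality, $\sum_j\tr Y_j(v)\le2M$ on a set $\Omega$ of measure at least $\frac12$.

In the spectral decomposition of each $Y_j(v)$, replace the eigenvectors by nearest points of a $\gamma$-net of the unit sphere, with $\gamma=1/(64KM)$. On $\Omega$ this changes $S$ by at most $2\gamma\cdot2\cdot2M=1/(8K)$. Call the result $\tilde S$, and set $\tilde S=0$ for $v\notin\Omega$. Then $0\le\tilde S\le2$, and $\tilde S$ is a sum of at most $R=(N+1)(3/\gamma)^b$ nonnegative products $\chi(v)\xi(H)$.

\emph{Amplification.} Let $t=\lceil8K\log(64K)\rceil$ and $u=(1-\frac1{4K})^t\ge2^{-t}$. Jensen's inequality gives $\E_0\tilde S^t\ge u/2$, while
\[
\E_1\tilde S^t\le\big(1-\tfrac3{8K}\big)^t\le ue^{-t/(8K)}\le\frac u{64K}.
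\]
The function $\tilde S^t$ is a sum of at most $R^t$ nonnegative products, each bounded by $2^t$. Applying \eqref{eq:KR2} to each gives $u/(64K)\ge u/(32K)-\zeta(2R)^t$. Hence $t\log(4R)\ge c_0k^{1/3}-\log(320C_0K)$. The claim follows because $t\log(4R)=O(Kb\log^2(2KNb))$.
\end{proof}

\paragraph{Classifying the entrywise regularizers}
For exact formulations the dichotomy extends beyond norms. Let $V(\Theta)=\sum_{r,s}v(\Theta_{rs})$, where $v:\R\to[0,\infty)$ is convex, $v(0)=0$, and $v(\theta)/|\theta|\to\infty$ as $|\theta|\to\infty$. This includes penalties that produce exact zeros, such as $|\theta|+\theta^2$. The conjugate $\phi=v^*$ is finite, nonnegative and coercive, with $\phi(0)=0$. Fenchel duality gives
\begin{equation}\label{eq:majorant}
g_V(\rho)=\min_{B\succeq\rho}\ \sum_{r,s}\phi(B_{rs}).
\end{equation}
An \emph{exact conic formulation} expresses $g_V(\rho)$, for all $\rho\succeq0$, as the minimum of a fixed linear function over a finite product of closed convex cones, subject to equations that are jointly affine in $\rho$ and the variables. The cones are now arbitrary.

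We use two known results. First, a function $\R\to\R$ that preserves positive semidefiniteness entrywise in all dimensions is an everywhere convergent power series with nonnegative coefficients \citep{Schoenberg,Rudin,Hiai}. Second, $S^m_+$ is not a linear image of a linear section of a finite product of closed convex cones whose chains of nonempty faces have at most $m$ members \citep[Example 1.3 and Theorem 1.4]{Saunderson}. The latter extends \citep{Averkov}.

\begin{theorem}\label{th:separable}
If $\phi$ is a power series with nonnegative coefficients, then $g_V(\rho)=\sum_{r,s}\phi(\rho_{rs})$ on $S^T_+$, which is an exact formulation with three-dimensional cones. Otherwise there is $N=N(v)$ such that, for $m=\lfloor T/(2N)\rfloor\ge3$, every exact conic formulation of $g_V$ on $S^T_+$ contains a cone with a chain of $m+1$ nonempty faces. This cone has dimension at least $m$. If it is a p.s.d.\ cone, its matrices have size at least $m$.
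\end{theorem}
\begin{proof}
The first claim is \citep[Theorem 6]{JLHS}. For the second let $\tau=\max\{x:\phi(x)=0\}\ge0$.

Suppose first that $g_V(\tau\ones+R)=\sum_{r,s}\phi(\tau+R_{rs})$ for all p.s.d.\ $R$ of all sizes. Then this sum is nondecreasing in the p.s.d.\ order. Let $f$ be the right derivative of $\phi(\tau+\cdot)$. It follows that $f[R]\succeq0$ whenever the entries of $R$ avoid the countably many kinks. Using $R+s\ones$ with $s\downarrow0$, we get $f[R]\succeq0$ for all $R\succeq0$. So $f$ is a power series with nonnegative coefficients. It is not identically zero and it vanishes on $(-\tau,0)$. Hence $\tau=0$, and we are in the first case.

We may therefore fix $R\in S^N_+$ such that $B_0=\tau\ones+R$ is not a minimizer in \eqref{eq:majorant} for $\rho=B_0$. Let $B$ be a minimizer of largest trace, and put $Z=B-B_0$. Then $Z\succeq0$ and $Z\ne0$. For $M\in S^m$ with $M\preceq I$ define
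\[
\tilde M=\frac12\begin{pmatrix}M&-M\\-M&M\end{pmatrix},\qquad
\rho(M)=\tau\ones+I\otimes R+(I-\tilde M)\otimes Z\in S^{2mN}_+ .
\]
Padding to size $T$ does not change $g_V$. We claim that
\begin{equation}\label{eq:test}
g_V(\rho(M))\le2m\,g_V(B_0)\quad\Longleftrightarrow\quad M\succeq0 .
\end{equation}
The matrix $\rho(0)$ has diagonal blocks $B$, and all its other entries equal $\tau$. If $M\succeq0$, then $\rho(0)\succeq\rho(M)$, and \eqref{eq:majorant} gives the inequality.

Conversely, let $B'\succeq\rho(M)$ have $\sum\phi(B'_{rs})\le2m\,g_V(B_0)$. Each of its $2m$ diagonal blocks dominates $B_0$, and $\phi\ge0$. So each diagonal block is a minimizer for $B_0$ and has trace at most $\tr B$, and all other entries are at most $\tau$. Thus the $2m\times2m$ matrix $Q$ of the traces of the blocks of $B'-\rho(0)$ has nonpositive entries. Taking traces of blocks in $B'-\rho(M)\succeq0$ gives $Q+(\tr Z)\tilde M\succeq0$. Hence $x^\top\tilde Mx\ge0$ for all entrywise nonnegative $x$. The choice $x=(y_+,y_-)$ gives $y^\top My\ge0$ for all $y$, which proves \eqref{eq:test}.

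Given an exact formulation, impose the left side of \eqref{eq:test} together with $\tr M=1$ and $\norm M_F\le1$. This describes $\{M\succeq0:\tr M=1\}$ using the given cones, one second-order cone and a ray. The set is compact, so homogenizing with one more ray describes $S^m_+$. Chains of nonempty faces of the added cones have at most three members. Therefore one of the given cones has a chain with $m+1$ members.
\end{proof}

\section{Sample Complexity}\label{sec:stat}

We use the matrix model of multi-task learning of \citep{KST}. An example consists of one input for each task, $X=(x_1,\dots,x_T)\in\R^{d\times T}$, and labels $y\in\{\pm1\}^T$. Here $d$ is the input dimension, which is arbitrary. The loss of $W=(w_1,\dots,w_T)$ is $\sum_t(1-y_t\inner{w_t,x_t})_+$. The hypothesis class of $p$-norm output kernel learning is
\[
\W_p=\{Z\Theta^{1/2}:\norm Z_F\le1,\ \Theta\in\K_p\}.
\]
It is compact and symmetric, and it is convex by \citep[Lemma 2]{JLHS}. Its support function is $h_p(X^\top X)^{1/2}$. We assume $\|X^\top X\|_q\le1$, which guarantees $|\inner{W,X}|\le1$ on $\W_p$ for every $p$. A learner sees $n$ independent examples and returns an element of $\W_p$. Its excess risk is measured against the best element of $\W_p$.

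\begin{theorem}\label{th:sample}
If $q$ is even, some learner has expected excess risk at most $\sqrt{(2q-1)/n}$ for all $T$, all $d$ and all distributions. Otherwise, for all large $T$ there is $d$ such that every learner with $n\le T^c$ has expected excess risk at least $\frac12$ on some distribution.
\end{theorem}
\begin{proof}
Let $q$ be even. By \eqref{eq:explicit}, $\W_p$ is the dual unit ball of the norm $\nu(X)=\|X^\top X\|_q^{1/2}$, which is the graph norm of $K_{2,q}$ \citep{Hatami}. If $Y$ has columns $z_s$, then $\sum_{r,s}\inner{x_r,z_s}^q=\langle\sum_rx_r^{\otimes q},\sum_sz_s^{\otimes q}\rangle$. So the Cauchy--Schwarz inequality gives $\|X^\top Y\|_q\le\nu(X)\nu(Y)$. With $G=X^\top X$, the second derivative of $\nu^{2q}$ at $X$ in direction $Y$ is
\[
q(q-1)\sum_{r,s}G_{rs}^{q-2}(X^\top Y+Y^\top X)_{rs}^2+2q\sum_{r,s}G_{rs}^{q-1}(Y^\top Y)_{rs}\ \le\ 2q(2q-1)\,\nu(X)^{2q-2}\nu(Y)^2,
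\]
by H\"older's inequality. Since $s\mapsto s^{1/q}$ is concave, $\frac12\nu^2$ is $(2q-1)$-smooth with respect to $\nu$. Its conjugate is therefore $\frac1{2q-1}$-strongly convex in the dual norm \citep{KST}, and it takes values in $[0,\frac12]$ on $\W_p$. Subgradients of the loss have the form $X\,\mathrm{diag}(a)$ with $|a_t|\le1$, so their $\nu$-norm is at most one. Mirror descent with step size $\gamma$ thus has regret at most $\frac1{2\gamma}+\frac\gamma2(2q-1)n$. Optimizing $\gamma$ and averaging the iterates gives the first claim.

Now suppose that $q$ is not even. Take $m=\eta=1$ in Theorem~\ref{th:code}, and let $\ell$ be the largest power of two whose recoding needs at most $T$ tasks. Then $\ell$ is at least a fixed power of $T$. Write $\Phi(M)=\sum_lK_lMK_l^\top$, padded to size $T$, and let $X_j$ be the matrix with rows $(K_le_j)^\top/\sqrt2$. Then $\sum_ja_jX_j$ has Gram matrix $\frac12\Phi(aa^\top)$. By Theorem~\ref{th:code}(c), $\|X_j^\top X_j\|_q\le1$. By \eqref{eq:sandwich},
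\[
\max_{W\in\W_p}\sum_ja_j\inner{W,X_j}\ge\norm a_1/\sqrt2\qquad\text{for all }a\in\R^\ell .
\]
Hence the compact convex set $\{(\inner{W,X_j})_j:W\in\W_p\}$ contains $s/\sqrt2$ for every $s\in\{\pm1\}^\ell$.

Draw $s$ uniformly. An example is $X_j$ for a uniform $j$, with all labels equal to $s_j$. All columns of $X_j$ and of $W\in\W_p$ have length at most one, so the loss equals $T-s_j\inner{W,X_j}$. The best risk is therefore at most $T-1/\sqrt2$. The learner's output is independent of the signs $s_j$ that it has not seen, so its expected risk is at least $T-n/\ell$. For $n\le\ell/5$ the difference exceeds $\frac12$ on average over $s$, and hence for some $s$.
\end{proof}

\section{Conclusion}

The exponents $2,\frac43,\frac65,\dots$ of \citep{JLHS} are the only ones in $(1,2]$ at which $p$-norm output kernel learning is not universal. They are also the only ones with a compact formulation by small cones, and the only ones with sample complexity independent of the number of tasks. Among finite superlinear entrywise penalties minimized at zero, the sufficient condition of \citep{JLHS} is necessary for any exact formulation by small cones.

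These are worst-case statements for fixed $p$ and growing $T$. The polynomial degree in Theorem~\ref{th:code} depends on the gap in Lemma~\ref{le:bit}, and we have not optimized it. The statistical lower bound uses examples with one input per task, and makes no claim about examples that each belong to a single task.

\end{document}
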